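# A SHORT PROOF OF THE EREMIN–MAZUROV THEOREM ON AN ITERATIVE METHOD OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This note concerns the minimization of a linear function $(c,x)$, $|c|=1$, over a closed convex set $M\subset R^n$ when the optimal set is nonempty and bounded. For this problem Eremin and Mazurov [1] proved the convergence of a method that alternates applications of a Fejér operator with steps along $-c$. We obtain both assertions of their theorem from one observation: an iterate far from the optimal set has a predecessor that is still farther from it. The proof has no division into cases and uses no result of [1]. For a constant step it also gives an explicit number of iterations and a smaller error bound, which is attained in an example.

**I.** We recall the terminology of [1]. A mapping $\varphi:R^n\to R^n$ is **Fejér** with respect to $M$ if it fixes every point of $M$ and $|\varphi(p)-y|<|p-y|$ whenever $p\notin M$, $y\in M$. It is **$c$-Fejér** if, in addition, every sequence $\{\varphi^j(p)\}$ converges to a point of $M$. By the first definition,

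$$|\varphi^j(p)-y|\le |p-y|\qquad (p\in R^n,\ y\in M,\ j\ge 0).\tag{1}$$

Fix a $c$-Fejér mapping $\varphi$ and a continuous convex function $d$ on $R^n$ with $M=\{x\mid d(x)\le0\}$. Given any $p_0\in R^n$ and steps $\lambda_k>0$, the method is

$$\bar p_k=\varphi^{n_k}(p_k),\qquad p_{k+1}=\bar p_k-\lambda_kc,\tag{2}$$

where $n_k$ is any natural number for which

$$d(\bar p_k)\le\lambda_k.\tag{3}$$

Such numbers exist because $d$ is continuous and $\varphi^j(p_k)$ tends to a point of $M$.

**II.** Let $\tilde m=\inf_{x\in M}(c,x)$, and suppose that the optimal set $\tilde M=\{x\in M\mid (c,x)=\tilde m\}$ is nonempty and bounded, hence compact. Write $r(x)$ for the distance from $x$ to $\tilde M$, and put

$$h(x)=(c,x)-\tilde m,\qquad S(\varepsilon)=\{x\mid h(x)\le\varepsilon,\ d(x)\le\varepsilon\},\qquad \delta(\varepsilon)=\sup_{x\in S(\varepsilon)}r(x).$$

For every $y\in\tilde M$ we have $h(x)=(c,x-y)$, so $|h(x)|\le r(x)$. The bound in [1] is $D(\varepsilon)=\delta(\varepsilon)+2\varepsilon$.

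As in [1], we need the standard fact that

$$\delta(\varepsilon)<\infty\ \text{ for all }\varepsilon>0,\qquad \delta(\varepsilon)\to0\ \text{ as }\varepsilon\to0.\tag{4}$$

Here is its proof. The continuous convex function $g=\max\{h,d\}$ is zero on $\tilde M$ and positive elsewhere. For any $\rho>0$ it therefore has a minimum $\mu>0$ on the compact set $\{z\mid r(z)=\rho\}$. Let $x\in S(\varepsilon)$ with $r(x)>\rho$, and let $y$ be the point of $\tilde M$ nearest to $x$. The point $z=y+\rho(x-y)/r(x)$ has $r(z)=\rho$, and convexity gives $\mu\le g(z)\le\rho\varepsilon/r(x)$. Thus $\delta(\varepsilon)\le\rho\max\{1,\varepsilon/\mu\}$. Since $\rho$ is arbitrary, (4) follows.

**Theorem.** *Let $\tilde M$ be nonempty and bounded, and let $\{p_k\}$ satisfy (2) and (3). Suppose that $\varepsilon>0$ and the indices $K\le N$ are such that*

$$\lambda_k\le\varepsilon\quad(K\le k<N),\qquad \varepsilon\sum_{k=K}^{N-1}\lambda_k\ge r(p_K)^2.\tag{5}$$

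*Then $r(p_N)\le\delta(\varepsilon)+\varepsilon$. In particular:*

1) *if $\lambda_k=\varepsilon$ for all $k$, then for every $N\ge r(p_0)^2/\varepsilon^2$*

$$|(c,p_N)-\tilde m|\le r(p_N)\le\delta(\varepsilon)+\varepsilon<D(\varepsilon);$$

2) *if $\lambda_k\to0$ and $\sum\lambda_k=+\infty$, then $r(p_N)\to0$ and $(c,p_N)\to\tilde m$ as $N\to\infty$.*

**Proof.** Call a point $x$ *far* if $r(x)>\delta(\varepsilon)+\varepsilon$. Suppose that $p_{k+1}$ is far, where $K\le k<N$. The point $\bar p_k$ lies within $\varepsilon$ of it, so $r(\bar p_k)>\delta(\varepsilon)$ and $\bar p_k\notin S(\varepsilon)$. Since $d(\bar p_k)\le\varepsilon$ by (3), this forces $h(\bar p_k)>\varepsilon$. Let $y$ be the point of $\tilde M$ nearest to $p_k$. Using (1) and $\lambda_k\le\varepsilon$, we get

$$r(p_{k+1})^2\le|\bar p_k-\lambda_kc-y|^2=|\bar p_k-y|^2-\lambda_k\bigl(2h(\bar p_k)-\lambda_k\bigr)\le r(p_k)^2-\varepsilon\lambda_k.\tag{6}$$

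Hence $p_k$ is far as well. If $p_N$ were far, (6) would thus hold successively for $k=N-1,\dots,K$. Adding these inequalities and using (5) would give $r(p_N)^2\le0$, which is impossible for a far point.

Assertion 1) is the choice $K=0$. Under the conditions of 2), for each $\varepsilon>0$ we can fix $K$ so that (5) holds for all large $N$. Then $\limsup r(p_N)\le\delta(\varepsilon)+\varepsilon$, and we let $\varepsilon\to0$ using (4). The statements about $(c,p_N)$ follow from $|h|\le r$. The theorem is proved.

Let us compare this with earlier arguments. The proof in [1] distinguishes three cases, according to how the sequence visits the half-space $h\le0$. It treats the two step rules separately and uses limit points of Fejér sequences. Its third case already estimates an iterate by looking back along the sequence.

The expansion of the square in (6) is the classical one from the theory of subgradient methods [2]. The closest later arguments known to us concern related subgradient iterations. They are those of Censor and Zaslavski ([3], Theorem 9) for diminishing steps and of Dwork, Tsao, Balbás, Coleman and Pauly ([4], Theorems 2 and 5) for a constant step. Both have two stages. A summation first shows that some iterate is nearly optimal. An induction with two cases, according to whether the current iterate is nearly optimal, then keeps the later iterates close to the optimal set.

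Our simplification lies in the arrangement of these known ingredients. Because the hypothesis for (6) is placed on the *later* point $p_{k+1}$, the inequality itself supplies the hypothesis for the preceding step. One summation then does the work of both stages, for both step rules. There is no entrance time to locate, no separate confinement argument, and no preliminary proof that the iterates are bounded.

**III.** The bound $\delta(\varepsilon)+\varepsilon$ in assertion 1) cannot be lowered in general. Take $n=1$, $c=1$, $M=[0,\infty)$, $d(x)=-x$, and the $c$-Fejér mapping $\varphi(x)=\max\{x,x/2\}$. Then $\tilde M=\{0\}$, $S(\varepsilon)=[-\varepsilon,\varepsilon]$ and $\delta(\varepsilon)=\varepsilon$. With $p_0=-2\varepsilon$, $\lambda_k=\varepsilon$ and $n_k=1$, we have $\bar p_k=-\varepsilon$ and $p_k=-2\varepsilon$ for all $k$. So (3) holds, and

$$|(c,p_k)-\tilde m|=r(p_k)=\delta(\varepsilon)+\varepsilon\qquad\text{for all }k.$$

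Finally, the proof uses $\varphi$ only through (3) and the inequality $|\bar p_k-y|\le|p_k-y|$ for $y\in\tilde M$. The theorem therefore holds for any choice of points $\bar p_k$ with these two properties. In particular, the Fejér mapping may change from step to step, provided that (3) is met.

## REFERENCES CITED

[1] I. I. Eremin, Vl. D. Mazurov, DAN, **170**, No. 1, 57 (1966).

[2] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985, Ch. 2.

[3] Y. Censor, A. J. Zaslavski, *String-Averaging Projected Subgradient Methods for Constrained Minimization*, arXiv:1308.6378 (2013).

[4] N. Dwork, C. Tsao, J. Balbás, C. Coleman, J. M. Pauly, *Bounds on the Distance of Subgradient Trajectories to the Optimal Set*, arXiv:2611.31773 (2026).
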